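\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\theoremstyle{definition}
\newtheorem{The}{Theorem}[section]
\newtheorem{Pro}[The]{Proposition}
\newtheorem{Lem}[The]{Lemma}
\newtheorem{Def}[The]{Definition}
\newtheorem{Rem}[The]{Remark}
\newtheorem{Exa}[The]{Example}
\numberwithin{equation}{section}

\def\P{\mathbb{P}}
\def\E{\mathbb{E}}
\def\R{\mathbb{R}}
\def\URV{\mathrm{URV}}
\def\MDA{\mathrm{MDA}(\Lambda)}
\def\QQ{\mathcal{Q}}
\def\FF{\mathcal{F}}
\def\KK{\mathcal{K}}
\def\XX{\boldsymbol{X}}
\def\YY{\boldsymbol{Y}}
\def\WW{\boldsymbol{W}}
\def\BB{\boldsymbol{B}}
\def\xx{\boldsymbol{x}}
\def\yy{\boldsymbol{y}}
\def\zz{\boldsymbol{z}}
\def\ww{\boldsymbol{w}}
\def\va{\boldsymbol{a}}
\def\bbeta{\boldsymbol{\beta}}
\def\ddelta{\boldsymbol{\delta}}
\def\One{\boldsymbol{1}}
\def\Zero{\boldsymbol{0}}
\def\dd{\,{\rm d}}
\def\pf{\noindent{\sl Proof.} }
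\def\epf{\hfill$\Box$\medskip}

\begin{document}
\title{On Uniform Rapid Variation:\\ A Maximal Closed Class of Multivariate Weibull-Type Tails}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Gumbel max-domain of attraction is not closed under the operations by which multivariate models are built. Among random vectors with $\P(|\XX|>t)=\exp(-t^{\theta+o(1)})$ for some $0<\theta<\infty$, we identify a maximal class that is. Its members have all their Lipschitz gauges in the Gumbel domain, locally uniformly in the gauge and with a prescribed auxiliary function. The class is closed under joining, adding, multiplying and mixing independent vectors, and under non-degenerate, locally Lipschitz, homogeneous maps. Any other vector with such an exponent $\theta$, joined with a suitable member, has a gauge outside the Gumbel domain. A density with exponent $\theta$ belongs to the class if it satisfies a uniform von Mises condition along rays and a weak continuity condition across them. Within the class, a logarithmic limit for a non-degenerate joint tail already implies that the copula has a tail order. We apply the results to skew-elliptical distributions with Weibull-type generators and to homogeneous functionals of Gaussian processes.
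\end{abstract}

\section{Introduction and preliminaries}
\label{S1}

Multivariate regular variation is useful for two reasons. It can be read off from a density, by the theorem of de Haan and Resnick \cite{HR87}, and under mild conditions it passes to margins, sums and products. Li \cite{Li21} proposed a light-tailed counterpart of the first property, based on the convergence of a density in a window around the diagonal, and pointed out the main obstacle: the limit is only additively stable and has no scaling property. Some information away from the diagonal is also needed, because mass added near another ray changes the orthant probabilities and leaves the window untouched.

The second property fails for light tails even in one dimension. Let $V_1,V_2$ be independent, with tails $\exp(-t^2)$ and $\exp(-t^2-t\sin t)$ for large $t$. Both lie in the Gumbel domain. Their maximum $V$ does not, since $\P(V>t+x/t)/\P(V>t)\to(e^{-2x}+e^{-3x})/2$ along $t=2k\pi$. Thus rapid variation of the components of a model, even with Gaussian tails on the logarithmic scale, does not give rapid variation of the model.

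This paper constructs a class of light-tailed distributions with both properties, and shows that it cannot be enlarged. We work with vectors that have a Weibull exponent $\theta\in(0,\infty)$. The missing scaling property is then supplied by the logarithm of the probability: dilating a remote risk region by a factor $e^\tau$ should raise its probability to the power $e^{\theta\tau}$. We ask that this hold up to a factor $1+o(1)$ for dilations that change the probability by a bounded factor, uniformly over star-shaped Lipschitz regions. We call this {\em uniform rapid variation} and prove the following.
\begin{enumerate}
\item It follows from a von Mises condition on the density along rays, with very little regularity across rays (Theorem \ref{density}).
\item It turns logarithmic asymptotics of non-degenerate joint tails into regular variation of the copula along the diagonal and along power curves (Theorem \ref{order}).
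\item It is preserved by joining, adding, multiplying and mixing independent vectors, whatever their exponents, and by non-degenerate, locally Lipschitz, homogeneous maps (Theorem \ref{closure}).
\item It is necessary: a vector with a Weibull exponent, all of whose gauges stay in the Gumbel domain whenever an independent member of the class is adjoined, is itself a member (Theorem \ref{maximal}).
\end{enumerate}
The last two are the main results. They rest on a Tauberian theorem, Proposition \ref{tauber}, which converts ratio limits for risk regions into ratio limits for exponential integrals.

Earlier closure results for light tails mostly proceed through exact asymptotics. Rootz\'en \cite{Roo87} treated weighted sums under explicit conditions on the density. Balkema, Kl\"uppelberg and Resnick \cite{BKR93} proved that densities with Gaussian tails are closed under convolution; see \cite{BK99} for the multivariate class. These densities have a convex exponent with a regular second derivative. Sums and products with explicit Weibull-like tails are studied in \cite{AD11,AHLT17}, bounded random factors in \cite{HPT10}, and homogeneous functions of Gaussian vectors in \cite{HKP15}. Our closure theorem needs no convexity, no second-order condition and no uniqueness of a dominating point. In return it gives ratio limits and not explicit prefactors. On the logarithmic scale, limit sets and large deviations identify the tail order \cite{Nol14,dV16,NW22}, but do not give regular variation. The closest precursor of our maximality theorem is Resnick's study \cite{Res71} of products of univariate distribution functions, and we use his idea of comparing auxiliary functions.

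Section 2 defines the class and treats densities and copulas. Section 3 proves closure and maximality. Section 4 contains the applications, and Section 5 some remarks. We first fix notation.

Vectors are rows, inequalities between them are componentwise, and $|\cdot|$ is the Euclidean norm. Homogeneous means positively homogeneous, of degree one unless stated otherwise. The parameter $n\ge1$ is real, and $a\asymp b$ means that $a/b$ stays between positive constants. A random variable $V$, unbounded above, is in the Gumbel max-domain of attraction, $V\in\MDA$, if and only if for some auxiliary function $m$,
\begin{equation}\label{gumbel}
\frac{\P(V>t+m(t)x)}{\P(V>t)}\to e^{-x},\qquad x\in\R,\quad t\to\infty .
\end{equation}
Then $m(t)=o(t)$ and $-\log\P(V>t)\sim\int^t{\rm d}r/m(r)$; see \cite{Res87}. A {\em scale of index} $\gamma>0$ is a positive $C^1$ function $b$ with $nb'(n)/b(n)\to\gamma$. If $H$ is regularly varying with index $\theta>0$, there is a scale of index $1/\theta$ with $H(b(n))\sim n$ \cite[Theorems 1.5.12 and 1.8.2]{BGT}.

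Finally, let $\overline C$ be the joint survival function of a copula $C$. Following \cite{LT96,HJ11}, $C$ has {\em upper tail order} $\kappa_U$ if $\overline C(\One-u\One)=u^{\kappa_U}\ell(u)$ with $\ell$ slowly varying at $0$.

\section{Uniform rapid variation for densities and copulas}
\label{S2}

For $L\ge1$, let $\QQ_L$ be the set of homogeneous $L$-Lipschitz functions $q$ on $\R^d$ with $q(\xx)\ge|\xx|/L$. A {\em gauge} is a member of some $\QQ_L$; it need not be convex or symmetric. For a random vector $\XX$, write
\[
H(t)=-\log\P(|\XX|>t),\qquad H_q(t)=-\log\P(q(\XX)>t).
\]
Note that $H(t/L)\le H_q(t)\le H(Lt)$ for $q\in\QQ_L$.

\begin{Def}\label{urv}
Let $0<\theta<\infty$. The vector $\XX$ has {\em Weibull exponent} $\theta$ if $H(t)=t^{\theta+o(1)}$. It is {\em uniformly rapidly varying}, written $\XX\in\URV(\theta)$, if in addition, for every $L$,
\begin{equation}\label{def}
H_q\big(te^{s/H_q(t)}\big)-H_q(t)\to\theta s,\qquad t\to\infty,
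\end{equation}
uniformly in $q\in\QQ_L$ and $|s|\le L$.
\end{Def}

Equivalently, $q(\XX)$ satisfies \eqref{gumbel} with $m(t)=t/(\theta H_q(t))$, uniformly in $q\in\QQ_L$.

\begin{Lem}\label{iterate}
Suppose that $\psi(t)\to\infty$ and $\psi(te^{s/\psi(t)})-\psi(t)\to\theta s$ uniformly in $s\in[0,1]$. Then, uniformly in $\tau\ge0$,
\[
\log\psi(te^\tau)-\log\psi(t)=\theta\tau+o\big(\tau+1/\psi(t)\big),\qquad t\to\infty .
\]
The conclusion is uniform over any family for which the hypotheses are uniform.
\end{Lem}

\pf Put $t_0=t$ and $t_{k+1}=t_ke^{1/\psi(t_k)}$. Each step increases $\psi$ by $\theta+o(1)$. Hence $t_k\to\infty$, and each step increases $\log\psi$ by $(\theta+o(1))\log(t_{k+1}/t_k)$. Add the complete steps below $te^\tau$. The last, incomplete step has error $o(1/\psi(t))$. \epf

If $\XX\in\URV(\theta)$, it follows that $H$ is regularly varying with index $\theta$. If $b$ is a scale with $H(b(n))\sim n$, then $H_q(b(n))\asymp n$, and the lemma gives
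\begin{equation}\label{work}
H_q\big(b(n)e^{v/(\theta n)}\big)=e^{v/n}H_q(b(n))+o(1+|v|),
\end{equation}
uniformly in $q\in\QQ_L$ and $|v|\le Ln$.

\begin{Rem}\label{first}
\begin{enumerate}
\item A variable $X\ge0$ is in $\URV(\theta)$ if and only if it is in $\MDA$ with an auxiliary function that is regularly varying with index $1-\theta$. Indeed, Karamata's theorem gives $H(t)\sim t/(\theta m(t))$ for such an $m$. In particular, a hazard rate that is regularly varying with index $\theta-1$ suffices.
\item The convergence \eqref{def} remains uniform over all homogeneous $L$-Lipschitz $q\ge0$ that satisfy $H_q(t)\le LH(t)$ at the threshold $t$ considered. To see this, take $(2\epsilon)^{-\theta}>L$ and use the gauge $q'=\max(q,\epsilon|\cdot|)$. At thresholds above $t/2$, the tails of $q'(\XX)$ and $q(\XX)$ differ by at most $\exp\{-H(t/(2\epsilon))\}=o(\P(q(\XX)>t))$.
\end{enumerate}
\end{Rem}

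Our criterion in terms of densities is the following.

\begin{The}\label{density}
Let $\XX$ have a density $f=e^{-\psi}$ that vanishes outside a convex cone $\KK$ with non-empty interior. Suppose that, as $|\xx|\to\infty$ in $\KK$,
\begin{itemize}
\item[(a)] $\psi(\xx)=|\xx|^{\theta+o(1)}$, where $0<\theta<\infty$;
\item[(b)] for some $a>0$, $\psi(\yy)/\psi(\xx)\to1$ uniformly in $\yy\in\KK$ with $|\yy-\xx|\le|\xx|^{-a}$;
\item[(c)] $f(\xx e^{s/\psi(\xx)})/f(\xx)\to e^{-\theta s}$ locally uniformly in $s\in\R$.
\end{itemize}
Then $\XX\in\URV(\theta)$.
\end{The}

\pf All estimates are uniform in $q\in\QQ_L$. Let $\Omega=\KK\cap\{q>t\}$ and $h=\inf_\Omega\psi$. By (a), $h=t^{\theta+o(1)}$, and for fixed $\eta\in(0,1/2)$ we have $\int_\Omega e^{-\eta\psi}\le1$ when $t$ is large. Hence
\begin{equation}\label{discard}
\int_{\Omega\cap\{\psi\ge h'\}}e^{-(1-\eta)\psi(\xx)}\dd\xx\le e^{-(1-2\eta)h'},\qquad h'\ge h ,
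\end{equation}
and in particular $H_q(t)\ge(1-o(1))h$.

For the reverse bound, choose $\xx\in\Omega$ with $\psi(\xx)\le h+1$, so that $|\xx|=t^{1+o(1)}$. Put $r=|\xx|^{-a}$. The points $\xx+r\xx/(2|\xx|)+\yy$ with $\yy\in\KK$ and $|\yy|<r/(2L^2)$ lie in $\Omega$, within distance $r$ of $\xx$. They fill a volume of order $r^d=e^{-o(h)}$. By (b), $H_q(t)\sim h$. In particular, $\XX$ has exponent $\theta$.

Now let $\tau=s/H_q(t)$ with $|s|\le L$. A change of variables gives
\[
\P(q(\XX)>te^\tau)=e^{d\tau}\int_\Omega f(\xx e^\tau)\dd\xx .
\]
Lemma \ref{iterate}, applied along rays, shows that $\psi(\xx e^\tau)/\psi(\xx)\to1$ uniformly on $\Omega$. Fix $\epsilon>0$. By \eqref{discard} with $\eta$ small, the part of $\Omega$ where $\psi\ge(1+\epsilon)h$ contributes $o(e^{-H_q(t)})$, both for this $\tau$ and for $\tau=0$. On the rest of $\Omega$, (c) gives $f(\xx e^\tau)/f(\xx)=\exp\{-\theta s+O(\epsilon)+o(1)\}$. Letting $\epsilon\to0$ proves \eqref{def}. \epf

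\begin{Rem}
Conditions (a) and (b) hold under the usual hypothesis for a limit set, namely that $\psi(t\xx)/v(t)$ converges uniformly on $\KK\cap\{|\xx|=1\}$ to the restriction of a positive continuous function on the sphere, with $v$ regularly varying of index $\theta$. Condition (c) holds if $\xx\cdot\nabla\psi(\xx)/\psi(\xx)\to\theta$. It concerns one ray at a time, as do the radial models used in geometric extremes \cite{WC24}.
\end{Rem}

\begin{The}\label{order}
Let $\XX\in\URV(\theta)$ have continuous margins and copula $C$, and assume that $-\log\P(\XX>t\One)=O(H(t))$. Fix $\bbeta\in(0,\infty)^d$ and put
\[
\chi(u)=\overline C(1-u^{\beta_1},\dots,1-u^{\beta_d}),\qquad \kappa(u)=\log\chi(u)/\log u .
\]
\begin{enumerate}
\item The joint tail $V(t)=\P(\XX>t\bbeta)$ satisfies $V(t+m(t)x)/V(t)\to e^{-x}$, where $m(t)=t/(\theta|\log V(t)|)$.
\item As $u\to0$, $\kappa(u)$ is bounded and $\chi(uw)/\chi(u)\sim w^{\kappa(u)}$ for all $w>0$. Hence $\chi$ is regularly varying at $0$ if and only if $\kappa(u)$ converges.
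\item Let $b$ be a scale of index $1/\theta$ with $H(b(n))\asymp n$. Suppose that $\XX/b(n)$ satisfies a large deviation principle with speed $n$ and good rate function $I$, and let $I_i=\min\{I(\xx):x_i\ge1\}$. Then $\chi$ is regularly varying with index
\[
\min\big\{I(\xx):x_i\ge(\beta_i/I_i)^{1/\theta},\ 1\le i\le d\big\}.
\]
For $\bbeta=\One$, this is the upper tail order of $C$.
\end{enumerate}
\end{The}

\pf (1) Apply Remark \ref{first} (2) to $q(\xx)=\min_ix_i^+/\beta_i$.

(2) Take $b$ with $H(b(n))\asymp n$, and choose $Q_i(n)$ with $\P(X_i>Q_i(n))=e^{-\beta_in}$. Since $-\log\P(X_i>t)\asymp H(t)$, we have $Q_i(n)\asymp b(n)$. Remark \ref{first} (2), applied to $x_i^+$, yields
\begin{equation}\label{quant}
Q_i(n+s)=Q_i(n)\exp\{(s+o(1))/(\theta n)\},\qquad s\in\R .
\end{equation}
The functions $q_n(\xx)=\min_ix_i^+b(n)/Q_i(n)$ are uniformly Lipschitz, and $J(n):=-\log\chi(e^{-n})=H_{q_n}(b(n))\asymp n$. The same remark, \eqref{quant} and monotonicity give $J(n+s)-J(n)=sJ(n)/n+o(1)$. This is the assertion with $u=e^{-n}$ and $w=e^{-s}$.

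(3) Since $\XX/b(n)=(c+o(1))\XX/b(c^\theta n)$, uniqueness of rate functions shows that $I$ is homogeneous of degree $\theta$. Therefore $I$ has the same infimum over $\{\xx>\va\}$ and $\{\xx\ge\va\}$ when $\va>\Zero$, and this infimum is continuous in $\va$. The same argument for one coordinate gives $Q_i(n)\sim(\beta_i/I_i)^{1/\theta}b(n)$. So $J(n)/n$ tends to the stated minimum, and (2) applies. \epf

The formula in (3) is known on the logarithmic scale \cite{Nol14,dV16,NW22}; the additional conclusion is regular variation. To move the thresholds separately, as in the definition of rapid variation in \cite{Li21}, one can assume a tail density in every direction.

\begin{Pro}\label{shift}
Let $\XX$ have density $e^{-\psi}$ on $\R^d$, and let $b$ be a scale of index $1/\theta$. Let $I$ be homogeneous of degree $\theta$, and positive and $C^1$ off the origin. Assume that, locally uniformly in $\xx\ne\Zero$ and $\yy\in\R^d$,
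\[
\psi(b(n)\xx)/n\to I(\xx),\qquad \psi\big(b(n)(\xx+\yy/n)\big)-\psi(b(n)\xx)\to\yy\cdot\nabla I(\xx).
\]
Put $J(\va)=\min_{\xx\ge\va}I(\xx)$. If $\va$ has a positive coordinate and $J$ is differentiable at $\va$, then for $\va_n\to\va$ and $\yy_n\to\yy$,
\[
\frac{\P\big(\XX>b(n)(\va_n+\yy_n/n)\big)}{\P(\XX>b(n)\va_n)}\to\exp\{-\yy\cdot\nabla J(\va)\}.
\]
Differentiability holds at almost every such $\va$, and at all of them if $I$ is convex.
\end{Pro}

\pf Write both probabilities as integrals over $\{\xx>\va_n\}$. The first limit implies condition (a) above, so the estimate \eqref{discard} removes the region where $|\xx|$ is large. By Laplace's method, both integrals equal $e^{-n(J(\va)+o(1))}$ and come, up to a relative error $o(1)$, from any neighborhood of the compact set of minimizers. At a minimizer $\xx^*$ we have $J(\va+\yy)\le I(\xx^*+\yy)$ for all $\yy$, with equality at $\yy=\Zero$. Thus $\nabla I(\xx^*)=\nabla J(\va)$, and the second limit gives the result. Finally, $J$ is locally Lipschitz. If $I$ is convex, then $J$ is convex and is touched from above at $\va$ by a differentiable function, so it is differentiable there. \epf

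\section{Closure and maximality}
\label{S3}

The sections of a region $\{q(\xx,\yy)>t\}$ need not be stable under dilation, so \eqref{def} cannot be applied conditionally on $\yy$. We therefore pass to exponential integrals, as in the theorems of Varadhan and Bryc \cite[Sections 4.3 and 4.4]{DZ}, but we keep track of ratios and not only of logarithms.

\begin{Def}
Let $\xi=(\xi_n)_{n\ge1}$ be random elements of a separable Banach space. Let $\FF_L$ be the set of $L$-Lipschitz functions $F$ with $|F|\le L$, and put
\[
p_n(F)=\frac1n\log\E e^{nF(\xi_n)},\qquad
\Delta_L(\xi)=\limsup_{n\to\infty}\ \sup_{F\in\FF_L,\ 0\le s\le1}n\,|p_{n+s}(F)-p_n(F)| .
\]
The family $\xi$ is {\em steady} if $\Delta_L(\xi)=0$ for all $L$, and if for every $M$ there is a $K$ such that
\begin{equation}\label{tight}
\P(|\xi_n|>K)\le e^{-Mn}\quad\mbox{for all large }n.
\end{equation}
\end{Def}

The condition $\Delta_L(\xi)=0$ says that, uniformly in $F\in\FF_L$ and $s\in[0,1]$,
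\begin{equation}\label{steady}
\E e^{(n+s)F(\xi_{n+s})}\sim\big(\E e^{nF(\xi_n)}\big)^{1+s/n}.
\end{equation}

\begin{Lem}\label{calculus}
\begin{enumerate}
\item If $\xi$ and $\eta$ are independent, then $\Delta_L((\xi,\eta))\le\Delta_L(\xi)+\Delta_L(\eta)$ for the norm $|x|+|y|$. So a pair of independent steady families is steady.
\item Let $\xi$ be steady. Suppose that, on each ball, the maps $T_n$ are uniformly bounded and uniformly Lipschitz, and $n|T_{n+s}-T_n|\to0$ uniformly for $s\in[0,1]$. Then $(T_n(\xi_n))$ is steady.
\item If $\BB$ is a bounded finite-dimensional random vector, the constant family $\xi_n=\BB$ is steady.
\end{enumerate}
\end{Lem}

\pf (1) For $F\in\FF_L$, the function $F_n(y)=p_n^\xi(F(\cdot,y))$ belongs to $\FF_L$, and $p_n^{(\xi,\eta)}(F)=p_n^\eta(F_n)$. Now
\[
|p^\eta_{n+s}(F_{n+s})-p_n^\eta(F_n)|\le\|F_{n+s}-F_n\|_\infty+|p^\eta_{n+s}(F_n)-p^\eta_n(F_n)| .
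\]

(2) Property \eqref{tight} is clearly inherited. Let $\pi$ be the radial retraction onto the ball of radius $K$, where $K$ corresponds to $M=2L+1$. Replacing $\xi_n$ by $\pi(\xi_n)$ changes $\log\E e^{nF(T_n(\xi_n))}$ by $o(1)$. The functions $F_n=F\circ T_n\circ\pi$ lie in a fixed $\FF_{L'}$ and satisfy $n\|F_{n+s}-F_n\|_\infty\to0$. Conclude as in (1).

(3) Let $F^*$ be the maximum of $F$ on the support of $\BB$. Then $0\le(n+s)(p_{n+s}(F)-p_n(F))\le s(F^*-p_n(F))$. By compactness, balls of a fixed radius centered in the support have probabilities bounded away from zero. Hence $p_n(F)\to F^*$ uniformly on $\FF_L$. \epf

\begin{Pro}\label{abel}
Let $\XX$ be a random vector in $\R^d$ and $b$ a scale of index $1/\theta$. If $(\XX/b(n))$ is steady and $H(b(n))=O(n)$, then $\XX\in\URV(\theta)$.
\end{Pro}

\pf By \eqref{tight} and the regular variation of $b$, we have $H(ab(n))\asymp n$ for every $a>0$. So $\XX$ has exponent $\theta$. Consider a sequence of values $n\to\infty$ and gauges $q\in\QQ_L$ along which $H_q(b(n))/n\to c\in(0,\infty)$. Put $\xi_n=\XX/b(n)$ and $Z=\theta n\log q(\xi_n)$. By monotonicity, it suffices to show that $\P(Z>v)/\P(Z>0)\to e^{-cv}$, $v\in\R$, along a subsequence.

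Let $\alpha=c+1$, $\lambda=2\alpha$, and
\begin{equation}\label{Phi}
\Phi(v)=\E e^{-\lambda(v-Z)^+}=\lambda\int_{-\infty}^ve^{-\lambda(v-z)}\P(Z>z)\dd z .
\end{equation}
Then $\log\Phi$ is non-increasing and $\lambda$-Lipschitz, and $\Phi(v)\ge\P(Z>v)$. Fix $a>0$. For $-n\le v\le a$, it follows that $\Phi(v)\ge e^{-(c+o(1))n}$. For these $v$, the functions
\[
F_v(\xx)=-\min\{\alpha,\ \lambda(v/n-\theta\log q(\xx))^+\}
\]
lie in a fixed $\FF_{L'}$, and $F_v(\xi_{n+s})=F_{v+s}(\xi_n)+o(1/n)$ uniformly. The truncation at $\alpha$ changes each expectation in \eqref{steady} by at most $e^{-\alpha n}$, which is negligible. Therefore
\begin{equation}\label{dagger}
\E\exp\{-\lambda(1+s/n)(v+s-Z)^+\}\sim\Phi(v)^{1+s/n},
\end{equation}
uniformly in $-n\le v\le a$ and $0\le s\le1$.

The left side is at most $\Phi(v+s)$. Hence $\Phi(v+1)\ge e^{-\alpha}\Phi(v)$ in this range, for large $n$. We obtain $\Phi(v-j)\le e^{\alpha j}\Phi(v)$ for $|v|\le a$ and all integers $j\ge0$; when $v-j<-n$, this follows from $\Phi\le1$. Under the probability measure with density $e^{-\lambda(v-Z)^+}/\Phi(v)$, the event $j\le(v-Z)^+<j+1$ thus has probability at most $e^{\alpha-\alpha j}$. So $(v-Z)^+$ is tight under these measures, and for bounded $v$ the left side of \eqref{dagger} is asymptotic to $\Phi(v+s)$.

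Pass to a subsequence along which $-n^{-1}\log\Phi(0)\to c'\le c$. Then $\Phi(v)/\Phi(0)\to e^{-c'v}$ for every $v$. By \eqref{Phi},
\[
\lambda\int_v^{v'}e^{\lambda z}\P(Z>z)\dd z=e^{\lambda v'}\Phi(v')-e^{\lambda v}\Phi(v).
\]
Since $\P(Z>z)$ is monotone, taking short intervals gives $\P(Z>v)/\Phi(0)\to(1-c'/\lambda)e^{-c'v}$. This limit is positive, so $c'=c$. \epf

The converse is harder, because the mass that matters for an exponential integral may be invisible in the probability of a given risk region. We shall show that it can be isolated at the tip of a narrow cone.

Until the end of the proof of Proposition \ref{tauber}, let $\XX\in\URV(\theta)$, and let $b$ be a scale with $H(b(n))\sim n$. Let $\mu=\mu_n$ be the law on $\R\times\R^d$ of
\[
(z,w)=\big(\theta n\log(|\XX|/b(n)),\ n\XX/|\XX|\big),
\]
restricted to $\XX\ne\Zero$. For fixed $r\in\R$,
\begin{equation}\label{slab}
\mu(z>rn)=\exp\{-(e^r+o(1))n\}.
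\end{equation}
For a function $\varphi$ on $\R^d$, write $E(\varphi)=\{z>\varphi(w)\}$ and $h(\varphi)=-\log\mu(E(\varphi))$. Suppose that $\varphi$ is $L$-Lipschitz and $|\varphi|\le Ln$ on the sphere $|w|=n$. Then $E(\varphi)$ is the event $q(\XX)>b(n)$, where $q(\xx)=|\xx|\exp\{-\varphi(n\xx/|\xx|)/(\theta n)\}$ lies in a fixed $\QQ_{L'}$. So $h(\varphi)=O(n)$, and \eqref{work} becomes
\begin{equation}\label{graph}
h(\varphi+v)=e^{v/n}h(\varphi)+o(1+|v|),\qquad |v|\le Ln,
\end{equation}
uniformly in such $\varphi$. For $k=(k_0,\dots,k_d)\in\mathbb Z^{d+1}$, put $D_k=k+[-3,3]^{d+1}$.

\begin{Lem}\label{local}
Fix $A\ge1$. Call $k$ admissible if $|k_0|\le An$, $\mu(D_k)\ge e^{-An}$, and
\begin{equation}\label{growth}
\mu\big(k+[-r,r]^{d+1}\big)\le e^{Ar}\mu(D_k),\qquad r\ge1 .
\end{equation}
Then, as $n\to\infty$,
\begin{equation}\label{invariance}
\int\zeta(z-s,w)\dd\mu-\mu(D_k)^{s/n}\int\zeta(z,w)\dd\mu=o(\mu(D_k)),
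\end{equation}
uniformly in admissible $k$, in $s\in[0,1]$, and in $A$-Lipschitz functions $\zeta$ that vanish outside $k+[-1,1]^{d+1}$.
\end{Lem}

\pf Translate the coordinates so that $k=0$, and write $\mu_0=\mu(D_0)$. For large $n$, we then have $|w|\le3n$ on the support of $\mu$. Define constants, depending only on $A$, by
\[
e^{R-A}=A+4,\qquad \alpha=e^{-R-A}/3,\qquad M=(8A/\alpha+1)/\alpha .
\]
All functions used below satisfy the conditions for \eqref{graph} with a fixed $L$. If such a function $\phi$ satisfies $\phi\ge-Rn$, then $h(\phi)\ge2\alpha n$ for large $n$ by \eqref{slab}, and so
\begin{equation}\label{decay}
h(\phi+a)\ge h(\phi)+\alpha a,\qquad 1\le a\le Ln .
\end{equation}

{\sl Step 1.} Let $\varphi(w)=M|w|$ and $N=\mu(E(\varphi))$. We claim that $N=O(\mu_0)$, and we may assume that $N\ge\mu_0$. There is an integer $j\in[0,3n]$ such that
\[
S=E(\varphi)\cap\{j\le|w|<j+1\}\quad\mbox{satisfies}\quad\mu(S)\ge2^{-j-1}N .
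\]
Put $v=Mj$. Since $S\subset\{z>v\}$ and $\mu(S)\ge e^{-(A+3)n}$, \eqref{slab} shows that $v\le Rn$.

Let $\phi(w)=2M(|w|-j-1)^+$. Then $S\subset E(\phi+v)$, so $h(\phi+v)\le h(\varphi)+(j+1)\log2$. Lowering both graphs by $v$ and using \eqref{graph}, we obtain, for large $n$,
\[
h(\phi)\le h(\varphi-v)+j+1 .
\]
With $a=(j+3)/\alpha$, \eqref{decay} now gives $h(\varphi-v+a)\ge h(\phi)+2$. Hence at least half of the mass of $E(\phi)$ lies in the set
\[
2M(|w|-j-1)^+<z\le M(|w|-j)+a .
\]
On this set $M(|w|-j)<2M+a$. Thus $|z|$ and $|w|$ are both at most $2M+2a\le8(M+j)/\alpha$. By \eqref{decay} and \eqref{growth},
\[
e^{\alpha Mj}\,2^{-j-1}N\le e^{\alpha v}\mu(E(\phi+v))\le\mu(E(\phi))\le2e^{8A(M+j)/\alpha}\mu_0 .
\]
By the choice of $M$, this yields $N\le4e^{8AM/\alpha}\mu_0$.

{\sl Step 2.} Now let $\phi$ be any fixed Lipschitz function with $\phi\ge\varphi-a$ for some fixed $a$. By Step 1 and \eqref{graph}, the ratio $x=\mu(E(\phi))/\mu_0$ is bounded, and $\mu(E(\phi+s))\sim\mu(E(\phi))^{1+s/n}$. Since $x^{1+s/n}-x\to0$ uniformly for bounded $x\ge0$, \eqref{invariance} holds for the indicator of $E(\phi)$.

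Consider the linearly independent forms $\ell_0=z$ and $\ell_i=z+w_i$, $1\le i\le d$. Each set $\{\ell_i>c_i,\ 0\le i\le d\}\cap E(\varphi-a)$ is of the type just treated. By inclusion and exclusion, with $a$ large, \eqref{invariance} holds for the indicator of every parallelepiped $\{c_i<\ell_i\le c_i',\ 0\le i\le d\}$. Given $\epsilon>0$, all the functions $\zeta$ can be approximated uniformly within $\epsilon$ by combinations, with bounded coefficients, of one finite family of such indicators supported in $[-2,2]^{d+1}$. This changes the left side of \eqref{invariance} by at most $2\epsilon\mu_0$. \epf

\begin{Pro}\label{tauber}
If $\XX\in\URV(\theta)$ and $b$ is a scale with $H(b(n))\sim n$, then $\xi_n=\XX/b(n)$ is steady.
\end{Pro}

\pf Regular variation of $H$ gives \eqref{tight}. Let $F\in\FF_L$ and $s\in[0,1]$; all estimates will be uniform in both. As in Lemma \ref{calculus} (2), we may assume that $F=F\circ\pi$, where $\pi$ is the projection onto a ball of fixed radius $K$. Put $p=p_n(F)$ and
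\[
g(z,w)=\exp\big\{nF\big(\min(K,e^{z/(\theta n)})\,w/n\big)-np\big\}.
\]
On $\{|w|\le2n\}$, the function $\log g$ is $L'$-Lipschitz, with $L'$ independent of $n$. Also $|\log g|\le2Ln$. We regard a possible atom of $\XX$ at $\Zero$ as mass at $z=-\infty$, so that $\int g\dd\mu=1$. Since $\theta n\log(b(n+s)/b(n))\to s$, relation \eqref{steady} amounts to
\begin{equation}\label{goal}
\int\big[g(z-s,w)^{1+s/n}-g(z,w)\big]\dd\mu\to0 .
\end{equation}

Use the partition of unity $\zeta_k(y)=\prod_{i=0}^d(1-|y_i-k_i|)^+$, and put
\[
e_k=\int\big[(\zeta_kg^{1+s/n})(z-s,w)-(\zeta_kg)(z,w)\big]\dd\mu,\qquad \nu_k=g(k)\mu(D_k).
\]
Only indices with $\mu(D_k)>0$ matter. We have $|e_k|\le C\nu_k$ and $\sum_k\nu_k\le C$, with $C$ independent of $n$. Fix a large $R$, and let $\delta=2e^{-R/\theta}$. By the pigeonhole principle, there is an integer $k_*\in[-2Rn,-Rn]$ with $\int_{|z-k_*|\le1}g\dd\mu=O(1/n)$. We consider three ranges of $k_0$. The constants in the terms $O(\delta)$ below do not depend on $R$.

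{\sl The range $k_0>Rn$.} Its contribution tends to zero by \eqref{slab}, provided that $e^R>2L$.

{\sl The range $k_0<k_*$, together with the atom.} The sum $\omega$ of these $\zeta_k$ depends only on $z$, and $\omega(z-s)=\omega(z)$ unless $|z-k_*|\le1$. The contribution is therefore
\[
\int\omega(z-s)\big[g(z-s,w)^{1+s/n}-g(z,w)\big]\dd\mu+O(1/n).
\]
Here $|\xi_n|\le\delta$, so $g(z-s,w)/g(z,w)=e^{O(\delta)}$. Since $\xi_n\to\Zero$ in probability, $p\ge F(\Zero)-o(1)$, and hence $g^{1/n}\le e^{L\delta+o(1)}$ here. The set where $g^{1/n}<e^{-\delta}$ contributes $o(1)$. The total is thus $O(\delta)+o(1)$.

{\sl The range $k_*\le k_0\le Rn$.} It contains $O(n^{d+1})$ relevant indices, so those with $\nu_k<n^{-d-2}$ contribute $o(1)$. Those with $\nu_k<\delta e^{-|l-k|}\nu_l$ for some $l\in\mathbb Z^{d+1}$ contribute at most $C\delta\sum_{k,l}e^{-|l-k|}\nu_l=O(\delta)$. Each remaining $k$ satisfies
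\[
\mu(D_k)\ge n^{-d-2}e^{-2Ln},\qquad\mu(D_l)\le\delta^{-1}e^{(L'+1)|l-k|}\mu(D_k)\quad\mbox{for all }l .
\]
It is therefore admissible for an $A$ that does not depend on $n$. Moreover, $\nu_k^{s/n}\to1$, so $g^{s/n}\sim\mu(D_k)^{-s/n}$ uniformly on $D_k$. Lemma \ref{local}, applied to $\zeta=\zeta_kg/g(k)$, gives $e_k=o(\nu_k)$ uniformly.

The integral in \eqref{goal} is thus $O(\delta)+o(1)$. Let $R\to\infty$. \epf

We can now prove the two main results.

\begin{The}\label{closure}
Let $\XX\in\URV(\theta)$, $\YY\in\URV(\theta')$ and a bounded random vector $\BB$ be independent.
\begin{enumerate}
\item $(\XX,\YY)\in\URV(\min(\theta,\theta'))$. If the dimensions agree, the same holds for $\XX+\YY$ and for every mixture of the two laws with positive weights, and $\XX+\BB\in\URV(\theta)$.
\item The vector of all products $X_iY_j$ belongs to $\URV(\theta\theta'/(\theta+\theta'))$. In particular, so does the scale mixture $Y\XX$ when $Y$ is a scalar.
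\item Let $T(\va,\xx)$ be a locally Lipschitz map into $\R^l$ that is homogeneous of degree $p\ge1$ in $\xx$. Suppose that it is non-degenerate, in the sense that
\begin{equation}\label{nondeg}
-\log\P(|T(\BB,\XX)|>t^p)=O\big(-\log\P(|\XX|>t)\big).
\end{equation}
Then $T(\BB,\XX)\in\URV(\theta/p)$.
\end{enumerate}
\end{The}

\pf Choose scales $b_1,b_2$ for $\XX,\YY$ as in Proposition \ref{tauber}. By Lemma \ref{calculus}, the family $(\BB,\XX/b_1(n),\YY/b_2(n))$ is steady. In each case we apply Lemma \ref{calculus} (2) and then Proposition \ref{abel}.

(1) The sum $b=b_1+b_2$ is a scale of index $1/\min(\theta,\theta')$, and
\[
n\Big(\frac{b_i}{b}\Big)'=\frac{b_i}{b}\Big(\frac{nb_i'}{b_i}-\frac{nb'}{b}\Big)\to0 .
\]
Indeed, either the two indices agree or $b_i/b\to0$. Hence $(\BB,\XX/b(n),\YY/b(n))$ is steady. So are the pair, the sum and the mixture $B\XX+(1-B)\YY$, with $B$ Bernoulli, each divided by $b(n)$. For each large $n$, at least one of $\P(|\XX|>2b(n))$ and $\P(|\YY|>2b(n))$ exceeds $e^{-Cn}$. By independence, this gives the lower bound required in Proposition \ref{abel}. For $\XX+\BB$, use $T_n(\va,\xx)=\xx+\va/b_1(n)$.

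(2) Use the scale $b_1b_2$ and the locally Lipschitz map $(\xx,\yy)\mapsto(x_iy_j)$. Note that $\P(|\XX||\YY|>b_1(n)b_2(n))\ge e^{-(2+o(1))n}$.

(3) Use $T(\BB,\XX)/b_1(n)^p=T(\BB,\XX/b_1(n))$ and \eqref{nondeg}. \epf

Part (3) covers margins, linear maps and bounded random matrices. A condition such as \eqref{nondeg} is needed, as it is for regular variation, because a much lighter margin can be irregular: the vector $(\XX,\BB)$ is in $\URV(\theta)$ for every bounded $\BB$.

\begin{The}\label{maximal}
Let $\XX$ have Weibull exponent $\theta\in(0,\infty)$. The following are equivalent.
\begin{enumerate}
\item $\XX\in\URV(\theta)$.
\item $q(\XX,\WW)\in\MDA$ for every gauge $q$ and every uniformly rapidly varying $\WW$ independent of $\XX$.
\item The same holds for every gauge $q$ and every independent $\WW\in\URV(\theta)$ in $\R^3$.
\end{enumerate}
\end{The}

\pf Theorem \ref{closure} shows that (1) implies (2), and (2) contains (3). Assume (3). Take $q_k\in\QQ_L$ and $t_k\to\infty$, and put $h_k=H_{q_k}(t_k)=t_k^{\theta+o(1)}$. It suffices to prove that, along a subsequence,
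\begin{equation}\label{target}
e^{h_k}\,\P\big(q_k(\XX)>t_k+xt_k/(\theta h_k)\big)\to e^{-x},\qquad x\in\R .
\end{equation}
We may assume that $t_1$ is large and that $t_{k+1}\ge t_k^2$. By the Arzel\`a--Ascoli theorem, we may also assume that $|q_{k+1}(\xx)-q_k(\xx)|\le2^{-k}|\xx|$. Define $\Psi$ by $\Psi(t_k)=h_k$, with $\log\Psi$ linear in $\log t$ between these points. Then $t\Psi'(t)/\Psi(t)\to\theta$. Let $R_1,R_2\ge0$ be independent of each other and of $\XX$, with $\P(R_j>t)=e^{-j\Psi(t)}$ for $t\ge t_1$. Both are in $\URV(\theta)$.

{\sl Step 1.} We show that \eqref{target} holds if, for $j=1$ or $j=2$, some $V\in\MDA$ satisfies
\begin{equation}\label{pin}
\P(V>t)\sim\P(q_k(\XX)>t)\,e^{-(j-1)\Psi(t)}+e^{-j\Psi(t)}
\end{equation}
uniformly on $[t_k/2,2t_k]$ as $k\to\infty$. The two terms are equal at $t_k$. Let $m$ be an auxiliary function of $V$, and put $\alpha_k=j\theta h_km(t_k)/t_k$. Because $m(t)=o(t)$, replacing $t_k$ by $t_k+m(t_k)x$ multiplies the second term by $\exp\{-\alpha_kx(1+o(1))\}$. By \eqref{gumbel}, this factor is at most $2e^{-x}+o(1)$. As $x$ is an arbitrary real number, of either sign, $\alpha_k\to1$. Subtracting the second term now gives \eqref{target}.

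{\sl Step 2.} If $q_k=|\cdot|$ for all $k$, then $V=\max(|\XX|,R_1)$ satisfies \eqref{pin} with $j=1$, and $V\in\MDA$ by (3). Hence $|\XX|\in\URV(\theta)$, and $H$ is regularly varying with index $\theta$.

{\sl Step 3.} In general, we let the direction of $\WW$ select the gauge $q_k$. Let $\omega(r)=2^{-k}$ on $[t_k/k,kt_k]$. Make $\omega$ linear in $\log r$ between these intervals, and constant to the left of $t_1$. Then $r\omega'(r)$ is bounded and tends to zero. Put
\[
\WW=\big(R_1,\ R_1\omega(R_1),\ R_2\big).
\]
For a scale $b$ with $\Psi(b(n))\sim n$, the maps $x\mapsto(x,x\omega(b(n)x))$ satisfy Lemma \ref{calculus} (2). By Propositions \ref{abel} and \ref{tauber} and Theorem \ref{closure} (1), $\WW\in\URV(\theta)$.

Set $\tilde q(\cdot,2^{-k})=q_k$, interpolate linearly in the second argument, and extend continuously by constants outside $(0,1/2]$. Then $\tilde q(\cdot,u)\in\QQ_L$ and $|\tilde q(\xx,u)-\tilde q(\xx,u')|\le2|\xx||u-u'|$. Define
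\[
q^*(\xx,\ww)=\min\{\tilde q(\xx,w_2/w_1),\,w_1\}\quad\mbox{if }w_1>0,
\]
and $q^*=0$ otherwise. This function is continuous and homogeneous. It is also Lipschitz: for $w_1>0$ it equals $w_1$ unless $|\xx|\le Lw_1$, and $\tilde q$ varies with $w_2/w_1$ only when this ratio lies in $[0,1]$. Hence $q=\max\{q^*,w_3,\epsilon|(\xx,\ww)|\}$ is a gauge for each $\epsilon>0$.

For $t\in[t_k/2,2t_k]$ and $k\ge2$,
\[
\P(q^*(\XX,\WW)>t)=\P(q_k(\XX)>t)e^{-\Psi(t)}+O\big(e^{-\Psi(kt_k)}\big),
\]
\[
\P(\epsilon|(\XX,\WW)|>t)\le e^{-H(t_k/(8\epsilon))}+2e^{-\Psi(t_k/(8\epsilon))}.
\]
Both $H$ and $\Psi$ are regularly varying, and $\Psi(t_k)\le H(Lt_k)$. So for a small fixed $\epsilon$, the error term in the first line and the bound in the second are $o(e^{-2\Psi(2t_k)})$. Thus $V=q(\XX,\WW)$ satisfies \eqref{pin} with $j=2$, and Step 1 finishes the proof. \epf

\begin{Rem}
Conditions (2) and (3) prescribe neither an auxiliary function nor any uniformity. Both features of Definition \ref{urv} are forced. In particular, consider any class of laws with Weibull exponents that contains the uniformly rapidly varying laws, is closed under joining independent vectors, and has all its gauges in $\MDA$. Such a class contains no other law.
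\end{Rem}

\section{Skew-elliptical distributions and Gaussian functionals}
\label{S4}

Let $(X_0,\XX)$ be elliptical on $\R^{d+1}$, with density proportional to $g(\|\zz\|^2)$, where
\[
\|\zz\|^2=\zz(\Sigma^*)^{-1}\zz^\top,\qquad\Sigma^*=\begin{pmatrix}1&\ddelta\\ \ddelta^\top&\Sigma\end{pmatrix},
\]
and $\Sigma^*$ is a positive-definite correlation matrix. The law of $\YY=[\XX\,|\,X_0>0]$ is skew-elliptical \cite{BD01}. Write $\psi(r)=-\log g(r^2)$, and assume that for some $0<\theta<\infty$,
\begin{equation}\label{generator}
\psi(r)\to\infty,\qquad\psi(re^{s/\psi(r)})-\psi(r)\to\theta s\quad\mbox{locally uniformly in }s .
\end{equation}
This holds, for example, if $r\psi'(r)/\psi(r)\to\theta$.

\begin{The}\label{skew}
Assume \eqref{generator}. Let $a_i=1$ if $\delta_i\ge0$, and $a_i=(1-\delta_i^2)^{1/2}$ otherwise. Let $\zz^*$ minimize $\|\zz\|$ subject to $z_0\ge0$ and $z_i\ge a_i$, $1\le i\le d$. Then $\YY\in\URV(\theta)$, and its copula has upper tail order $\kappa_U=\|\zz^*\|^\theta$. Moreover, for $\ww\in(0,\infty)^d$,
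\[
\lim_{u\to0}\frac{\overline C(\One-u\ww)}{\overline C(\One-u\One)}=\prod_{i=1}^dw_i^{\gamma_i},\qquad\gamma_i=a_i\|\zz^*\|^{\theta-2}\big(\zz^*(\Sigma^*)^{-1}\big)_i .
\]
\end{The}

\pf By Lemma \ref{iterate}, $\psi$ is regularly varying. So Theorem \ref{density} applies to the law of $(X_0,\XX)$ conditioned on the half-space $\KK=\{z_0>0\}$. Take a scale $b$ with $\psi(b(n))\sim n$. By Laplace's method, the conditioned vector divided by $b(n)$ satisfies a large deviation principle with rate $I(\zz)=\|\zz\|^\theta$ on $\{z_0\ge0\}$. This gives the non-degeneracy conditions of Theorems \ref{closure} (3) and \ref{order}. In particular, $\YY\in\URV(\theta)$.

Minimizing $\|\zz\|^2$ over the coordinates other than $z_0$ and $z_i$ leaves $z_i^2+(z_0-\delta_iz_i)^2/(1-\delta_i^2)$. Hence $I_i=a_i^{-\theta}$, and Theorem \ref{order} (3) gives $\kappa_U$.

The quantiles of $Y_i$ satisfy $Q_i(n)\sim a_ib(n)$, and \eqref{quant} gives
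\[
Q_i(n-\log w_i)=Q_i(n)-\frac{b(n)}{n}\Big(\frac{a_i\log w_i}{\theta}+o(1)\Big).
\]
Apply Proposition \ref{shift} to the unconditioned vector $(X_0,\XX)$ at $\va=(0,a_1,\dots,a_d)$. Its hypotheses follow from \eqref{generator}. The function $J^{1/\theta}$ is convex and is touched from above by a smooth function, so $J$ is differentiable at $\va$, with $\nabla J(\va)=\nabla I(\zz^*)=\theta\|\zz^*\|^{\theta-2}\zz^*(\Sigma^*)^{-1}$. \epf

\begin{Rem}
\begin{enumerate}
\item The quadratic max-domain of attraction used in \cite{Li21} falls under $\theta=2$. Taking a matrix with a single non-zero entry $c$ in its definition gives $m(\sqrt c\,t)\sim m(t)/\sqrt c$, so $m$ is regularly varying with index $-1$.
\item If $\theta=2$, $\ddelta\ge\Zero$ and $\One\Sigma^{-1}\ge\Zero$, then $\kappa_U=\One\Sigma^{-1}\One^\top$, the value in \cite{JL19,Li21}. Without sign conditions the value can differ. For $d=2$, correlation $\rho$ and $\delta_1=\delta_2=\delta<0$, it is $\{2(1-\delta^2)/(1+\rho-2\delta^2)\}^{\theta/2}$. The skew-normal case was computed in \cite{FS16}, and the use of such quadratic programs for elliptical tails is found in \cite{Has07}.
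\item By Theorem \ref{closure}, sums and mixtures of independent skew-elliptical vectors satisfying \eqref{generator} remain uniformly rapidly varying, even when their generators, exponents and dispersion matrices all differ.
\end{enumerate}
\end{Rem}

\begin{Exa}
Let $Z_1,\dots,Z_k>0$ be independent and identically distributed, with a hazard rate that is regularly varying with index $\theta-1>-1$. Let $X_i=T_i(Z_1,\dots,Z_k)$, where each $T_i$ is formed from finitely many positive linear combinations, maxima and minima. The factors have rate function $\sum_jz_j^\theta$ on $[0,\infty)^k$, and $T_i(\One)>0$. Theorems \ref{closure} and \ref{order}, with the contraction principle, show that the copula of $\XX$ has upper tail order
\[
\kappa_U=\min\Big\{\sum_jz_j^\theta:\ T_i(\zz)\ge\sigma_i\ \mbox{for all }i\Big\},\qquad\sigma_i=\max\Big\{T_i(\zz):\sum_jz_j^\theta\le1\Big\},
\]
where $\zz\ge\Zero$ in both problems. The set of minimizers is not restricted in any way.
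\end{Exa}

The bound in Lemma \ref{calculus} (1) does not depend on the dimension. This lets us treat infinitely many factors. We use the standard series expansion, concentration inequality and large deviation principle for Gaussian measures \cite{Led96}.

\begin{The}\label{gauss}
Let $G$ be a centered Gaussian element of a separable Banach space, with Cameron--Martin space $\mathcal H$. Let $T$ be a map into $\R^d$ that is Lipschitz on bounded sets, homogeneous of degree $p\ge1$, and not identically zero on $\mathcal H$. Then $T(G)\in\URV(2/p)$.

In particular, if $q$ is real-valued, Lipschitz and homogeneous, and $\sigma=\sup\{q(h):\|h\|_{\mathcal H}\le1\}>0$, then
\begin{equation}\label{gaussratio}
\frac{\P(q(G)>t+\sigma^2x/t)}{\P(q(G)>t)}\to e^{-x},\qquad x\in\R .
\end{equation}
\end{The}

\pf We show that $(G/\sqrt n)$ is steady. Gaussian concentration gives \eqref{tight}. Write $G=G_N+R$, where $G_N$ is a linear image of a standard normal vector in $\R^N$, the remainder $R$ is independent of $G_N$, and $\E|R|^2\to0$ as $N\to\infty$. The family $(G_N/\sqrt n)$ is steady by Theorem \ref{density}, Proposition \ref{tauber} and Lemma \ref{calculus} (2). Thus $\Delta_L((G/\sqrt n))\le\Delta_L(\eta)$, where $\eta_n=R/\sqrt n$.

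For $F\in\FF_L$, put $\overline F=F-F(0)$, $Z_n=\E e^{n\overline F(\eta_n)}$ and $\epsilon_n=n^{-1}\log\E e^{3Ln|\eta_n|}$. Then $|\log Z_n|\le n\epsilon_n$, and for $s\in[0,1]$,
\[
|(n+s)\overline F(\eta_{n+s})-n\overline F(\eta_n)|\le2L|\eta_n| .
\]
Let $\widetilde\E$ denote expectation under the density $e^{n\overline F(\eta_n)}/Z_n$. By Jensen's inequality,
\[
|\log(Z_{n+s}/Z_n)|\le\log\widetilde\E e^{2L|\eta_n|}\le n^{-1}\log\widetilde\E e^{2Ln|\eta_n|}\le2\epsilon_n .
\]
Hence $\Delta_L(\eta)\le3\limsup\epsilon_n$. The concentration bound $\log\E e^{\lambda|R|}\le\lambda\E|R|+\lambda^2\E|R|^2/2$ now gives $\Delta_L(\eta)\le14L^2\,\E|R|^2$. Let $N\to\infty$.

It follows that $T(G)/n^{p/2}=T(G/\sqrt n)$ is steady. The family $G/\sqrt n$ has rate function $\|h\|_{\mathcal H}^2/2$, and the open set $\{|T|>1\}$ meets $\mathcal H$. So Proposition \ref{abel} applies. For $T=q^+$, the same large deviation principle gives $H(t)\sim t^2/(2\sigma^2)$, and \eqref{def} becomes \eqref{gaussratio}. \epf

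\begin{Exa}
For convex $q$, such as a supremum, \eqref{gaussratio} is a known consequence of Ehrhard's inequality; see \cite{Lif95}. The theorem also covers non-convex functionals. One is $q(G)=\sup_{0\le s\le1}\min_iG_i(s)$, which describes simultaneous exceedances of a continuous, centered, vector-valued Gaussian process. Apart from $\sigma>0$, nothing is assumed about the covariance function.
\end{Exa}

\section{Concluding Remarks}

A joint tail can be produced by several competing configurations. The Gumbel limit fails when two of them have comparable probabilities but different rates of decay. Under uniform rapid variation, the rate of decay under dilation is determined by the probability itself, so this cannot happen. Theorem \ref{closure} shows that this property survives the usual constructions. Theorem \ref{maximal} shows that, among vectors with a Weibull exponent, the class cannot be enlarged.

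The theory controls dilations, and therefore Gumbel limits and tail orders. We do not claim that every member of the class has a full tail dependence function; Proposition \ref{shift} obtains one under an additional assumption across rays. The boundary cases $\theta=0$ and $\theta=\infty$ are also not covered, although Theorem \ref{order} applies to any copula that has a uniformly rapidly varying version satisfying its hypotheses. It would be interesting to find the maximal closed classes in these two cases.

\end{document}
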